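# The Ericson Transition in the Orthogonal Case: A Derivation by Integration by Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an off-diagonal scattering-matrix element in the Heidelberg model with a GOE Hamiltonian, at an energy inside the spectrum and in the limit of infinite matrix dimension. We give a short proof that the rescaled element becomes Gaussian, and the cross section exponential, as the sum of the transmission coefficients grows. We also obtain the subleading terms. The remainders of the densities are bounded pointwise, uniformly in the number of channels and in their couplings. The proof uses integration by parts and unitarity instead of supersymmetry. Up to one sign and a misprint, it recovers the expansion of Köhnes and Guhr when the sum of the squared transmission coefficients stays bounded. Otherwise a further subleading term is needed, which we determine.

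## I. Introduction

When many channels are open, the resonances of a chaotic scatterer overlap and its cross sections fluctuate in a universal way. Ericson, and Brink and Stephen, explained this by Gaussian scattering amplitudes [1]. Agassi, Weidenmüller and Mantzouranis derived the Gaussian law from a random-matrix model by a formal expansion [2]. The second moment was expanded asymptotically in [3], and the third and fourth moments were calculated in [4].

Köhnes and Guhr [5] recently expanded the full distributions to subleading order for $\beta=1$, following work on $\beta=2,4$ [6]. They start from a fourfold integral obtained by supersymmetry [7]. They then remove its singularity, expand its Bessel functions and carry out the remaining integrations.

We use the same model. The real symmetric $N\times N$ Hamiltonian $H$ is drawn from the Gaussian Orthogonal Ensemble (GOE), with density proportional to $\exp(-N\operatorname{tr}H^2/4\nu^2)$. The $M\times M$ scattering matrix is

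$$
S=1-2\pi i\,W^T(E-H+i\pi WW^T)^{-1}W,\qquad \pi W^TW=\operatorname{diag}(\gamma_1,\dots,\gamma_M), \tag{1}
$$

with real $W$, $\gamma_c>0$ and $|E|<2\nu$. The limit $N\to\infty$ is always taken first. Two combinations of the transmission coefficients $T_c$ enter the expansion,

$$
\tau=2\pi\Xi=\sum_{c=1}^M T_c,\qquad \theta=\frac1\tau\sum_{c=1}^M T_c^2 . \tag{2}
$$

We replace the fourfold integral by an exact Ward identity that reduces to Gaussian integration by parts as $\tau\to\infty$. It yields the moment bounds, the Gaussian limit and the correction. The parameter $\theta$ is absent from [5]. Section V shows that it cannot be omitted in general.

Several ingredients are known. We describe $S$ by the Poisson kernel [8], which Brouwer connected to the Hamiltonian model [9]. The closest earlier method is that of Brouwer and Beenakker [10], who expand the same parametrization diagrammatically to calculate conductances. Ideal coupling is treated by Weingarten calculus in [11]. Comparison with the Gaussian through a differential equation is the method of Stein and Tikhomirov [12], and control of densities by repeated integration by parts is Malliavin's [13].

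We first derive the Gaussian, then its corrections and the cross-section distribution, and finally compare with earlier results.

## II. Ericson transition for $\beta=1$

In Sec. II.A we parametrize the scattering matrix and state the result. In Sec. II.B we derive the Ward identity and bound the moments. Section II.C provides the decay needed for Fourier inversion, and Sec. II.D gives the Gaussian.

### A. Scattering matrix and formulation of the result

A bar denotes complex conjugation and $\mathbb E$ the ensemble average. We put $\Delta=\sqrt{4\nu^2-E^2}$ and

$$
g_c^\pm=\frac{\nu^2\pm\gamma_c^2}{\gamma_c\Delta},\qquad r_c=\frac{g_c^--iE/\Delta}{g_c^++1},\qquad \rho_c=|r_c|,\qquad T_c=1-\rho_c^2=\frac2{g_c^++1}. \tag{3}
$$

The corresponding diagonal matrices are $r,\rho,T$. As $N\to\infty$, the matrix (1) converges in law to

$$
S=r+\sqrt T\,(U^{-1}+\bar r)^{-1}\sqrt T . \tag{4}
$$

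Here $U$ belongs to the Circular Orthogonal Ensemble (COE): it is symmetric and unitary, and its law is invariant under $U\mapsto\Lambda U\Lambda^T$ for every unitary $\Lambda$. Equation (4) is the usual parametrization of the Poisson kernel [8–10]. It holds for every $M$, and the Appendix contains a proof.

Fix $a\ne b$ and define

$$
\zeta=\sqrt{\frac{\tau}{T_aT_b}}\,S_{ab},\qquad \sigma=|\zeta|^2,\qquad A=\theta-T_a-T_b,\qquad B=3+\frac\theta2-2T_a-2T_b . \tag{5}
$$

**Theorem.** *Let $S$ have the limiting law (4). For every $l\ge0$ there are constants $C_l,\tau_l$, depending only on $l$, such that for $\tau\ge\tau_l$ the variable $\zeta$ has a continuous density*

$$
P(\zeta)=\frac{e^{-\sigma}}\pi\left(1+\frac{A(\sigma-1)+B(\sigma^2-4\sigma+2)+2(\sigma-3)\operatorname{Re}(\bar r_a\bar r_b\zeta^2)}\tau\right)+\mathcal R(\zeta), \tag{6}
$$

*with $|\mathcal R(\zeta)|\le C_l\,\tau^{-2}(1+|\zeta|)^{-l}$.*

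For the proof we introduce

$$
\varepsilon=\tau^{-1/2},\qquad X=\varepsilon^{-1}(U^{-1}-\rho)^{-1},\qquad Y=1+\varepsilon X\rho,\qquad z=X_{ab}. \tag{7}
$$

Write $r=-\Lambda\rho\Lambda$ with $\Lambda$ diagonal and unitary, and replace $U$ by $\Lambda U\Lambda$ in (4). Then

$$
\zeta=e^{i\varphi}z,\qquad e^{2i\varphi}\rho_a\rho_b=r_ar_b . \tag{8}
$$

Reversing the sign of channel $a$ shows that $z$ and $-z$ have the same law.

### B. Ward identity and moment bound

We write $\langle f_j\rangle=\varepsilon^2\sum_jT_jf_j$ for the channel average. Its weights sum to one. Since $\bar U=U^{-1}$,

$$
T=(\bar U-\rho)(U-\rho)+\rho(U-\rho)+(\bar U-\rho)\rho .
$$

Multiplying by $\varepsilon X$ on the left and $\varepsilon\bar X$ on the right gives the unitarity relation

$$
Q_{cd}:=\langle X_{cj}\bar X_{jd}\rangle=\delta_{cd}+\varepsilon\rho_dX_{cd}+\varepsilon\rho_c\bar X_{cd}. \tag{9}
$$

Let $e_j$ be the standard basis vectors, and let $D_{jp}$ be the derivation defined by $D_{jp}U=e_je_p^TU+Ue_pe_j^T$. It is a complex combination of generators of $U\mapsto\Lambda U\Lambda^T$. Hence $\mathbb E\,D_{jp}F=0$ for every smooth $F$. Differentiating (7) and using $Y=\varepsilon XU^{-1}$, we get

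$$
D_{jp}X_{cd}=Y_{cj}X_{pd}+Y_{dj}X_{pc},\qquad D_{jp}\bar X_{cd}=-\bar Y_{cp}\bar X_{jd}-\bar Y_{dp}\bar X_{jc}. \tag{10}
$$

Now define

$$
w=\langle\rho_jX_{jj}\rangle,\qquad V_{pq}=\varepsilon T_qX_{pq}+\langle\rho_jX_{pj}X_{jq}\rangle,\qquad L_{pq}=-\langle X_{jq}D_{jp}\rangle ,
$$

so that $\langle X_{pj}Y_{qj}\rangle=\varepsilon V_{pq}$. The relation $\mathbb E\langle D_{jp}(X_{jq}F)\rangle=0$ becomes the Ward identity

$$
\mathbb E\big[\big((1+\varepsilon w)X_{pq}+\varepsilon V_{pq}\big)F\big]=\mathbb E\,L_{pq}F . \tag{11}
$$

By (9) and (10), the derivation $L_{pq}$ acts as

$$
L_{pq}\bar X_{cd}=\bar Y_{cp}Q_{qd}+\bar Y_{dp}Q_{qc},\qquad L_{pq}X_{cd}=-\varepsilon\,(V_{qc}X_{pd}+V_{qd}X_{pc}). \tag{12}
$$

We first use (11) to bound the moments. Because $Q_{jj}\ge0$,

$$
\operatorname{Re}(1+\varepsilon w)=\tfrac12\langle1+Q_{jj}\rangle\ge\tfrac12 .
$$

Fix $p,q$, let $c,d$ range over $\{p,q\}$, and put $\lambda=1+\varepsilon\max|X_{cd}|$. Then $|Y_{cd}|\le\lambda$ and $|Q_{cd}|\le2\lambda$. The Cauchy–Schwarz inequality gives $|V_{cd}|\le\lambda+\sqrt{Q_{cc}Q_{dd}}\le3\lambda$. For $F=X_{pq}^{n-1}\bar X_{pq}^n$, the real part of (11) therefore yields

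$$
\tfrac12\,\mathbb E|X_{pq}|^{2n}\le10n\,\mathbb E\big[\lambda^2|X_{pq}|^{2n-2}\big].
$$

Let $\mu$ be the largest $L^{2n}$ norm of an entry of $X$. It is finite because all $\rho_c<1$. Hölder's inequality gives $\mu\le\sqrt{20n}\,(1+3\varepsilon\mu)$, so

$$
\|X_{pq}\|_{L^{2n}}\le9\sqrt n\qquad\text{for all }p,q,\text{ if }\tau\ge720n . \tag{13}
$$

By a *polynomial* we mean an expression of fixed size formed by sums, products and channel averages from the entries of $X,\bar X$, the numbers $\varepsilon,\rho_c,T_c$, Kronecker symbols and numerical constants. The operators $D_{jp}$ and $L_{pq}$ map polynomials to polynomials. Channel averages are convex combinations, so (13) bounds every moment of every polynomial.

Here and below, a bound is asserted for $\tau$ above a threshold. Neither the bound nor the threshold depends on $M$, the couplings or any free indices.

### C. Decay of the characteristic function

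For $k\in\mathbb C$ we put

$$
u=-ik,\qquad v=-i\bar k,\qquad \psi=e^{u\bar z+vz},\qquad [F]=\mathbb E(F\psi),\qquad \phi(k)=[1].
$$

Thus $|\psi|=1$, and $\phi$ is the characteristic function of $z$. It is real and even, and $[z]=\partial_v\phi$.

We write $f=\mathcal O(\varepsilon^n)$ if, for each $l$ and all $\tau\ge\tau_l$, the function $f$ and its derivatives up to order $l$ are bounded by $C_l\varepsilon^n(1+|k|)^{-l}$. This property is preserved by the Fourier transform. The purpose of this subsection is to show that

$$
[F]=\mathcal O(1)\qquad\text{for every polynomial }F. \tag{14}
$$

We integrate by parts along a derivation that changes $\bar z$ but not $z$.

Let $\Omega$ be the matrix $(U^{-1}-\rho)^{-1}$ with $\rho_a,\rho_b$ replaced by zero. This replacement does not decrease $\tau$. The entries of $\Omega/\varepsilon$ therefore obey (13), and in this subsection we admit them and their conjugates in polynomials. Let $Z$ be the $2\times2$ block of $\Omega$ in the channels $a,b$, and let $\omega_j=(\Omega_{aj},\Omega_{bj})^T$. Equation (9) for these couplings reads

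$$
Z\bar Z+\sum_{j\ne a,b}T_j\,\omega_j\omega_j^\dagger=1 . \tag{15}
$$

In particular, $\kappa:=1-\|Z\|\ge0$. By the resolvent identity, the corresponding block of $\varepsilon X$ is $KZ$, where $K=(1-Z\operatorname{diag}(\rho_a,\rho_b))^{-1}$. Its variation is $K\,\delta Z\,K^T$, and $\|K^{-1}\|\le2$.

For $j\notin\{a,b\}$ and $p\in\{a,b\}$, set $\tilde D_{jp}=D_{jp}-\rho_j(\Omega_{aj}D_{ap}+\Omega_{bj}D_{bp})$. Equation (10), applied to $\Omega$, gives

$$
\tilde D_{jp}Z=0,\qquad \tilde D_{jp}\bar Z=-e_pn_j^T-n_je_p^T,\qquad n_j=\bar\omega_j-\rho_j\bar Z\omega_j .
$$

Hence $\tilde D_{jp}z=0$ and $\varepsilon\tilde D_{jp}\bar z=-(\bar K^T\Sigma\bar Kn_j)_p$, where $\Sigma$ exchanges the two components. Since $|n_j|\ge\kappa|\omega_j|$, the trace of (15) yields

$$
J:=\varepsilon^2\sum_{j,p}T_j\,|\tilde D_{jp}\bar z|^2\ge\frac{\kappa^2}{16}\operatorname{tr}(1-Z\bar Z)\ge\frac{\kappa^3}{16}. \tag{16}
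$$

Next we bound the moments of $1/\kappa$. For the couplings $(\rho_a,\rho_b)=(t,0)$, the total transmission is at least $\tau-1$ and $Y_{aa}=(1-tZ_{aa})^{-1}$. Letting $t\uparrow1$ in (13), Fatou's lemma gives $\mathbb E|1-Z_{aa}|^{-n}\le C_n$. The law of $Z$ is invariant under $Z\mapsto\Lambda Z\Lambda^T$ for $\Lambda\in U(2)$. Thus

$$
\mathbb E|1-y^TZy|^{-n}\le C_n\qquad\text{for every unit vector }y\in\mathbb C^2 .
$$

By the Takagi factorization, some unit vector $y_0$ satisfies $y_0^TZy_0=\|Z\|$. For any $\kappa'\in(\kappa,2)$, the cap $|y-y_0|\le\kappa'$ has measure at least $c\kappa'^3$, and on it $|1-y^TZy|\le3\kappa'$. Integrating over $y$ and letting $\kappa'\downarrow\kappa$ bounds $\mathbb E\,\kappa^{3-n}$. By (16), every moment of $1/J$ is bounded.

Finally, consider the derivation

$$
\mathcal D=\varepsilon^2\sum_{j,p}T_j\,\overline{(\tilde D_{jp}\bar z)}\,\tilde D_{jp},\qquad\text{for which}\qquad\mathcal D\psi=uJ\psi .
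$$

It is a channel average of the derivations $D$ with polynomial coefficients. Hence $\mathbb E\,\mathcal DG=\mathbb E(F_0G)$ for a polynomial $F_0$ and all smooth $G$. Take $G=F(J+\delta)^{-n-1}\psi$ and let $\delta\downarrow0$. Dominated convergence gives

$$
u\,[FJ^{-n}]=\big[\big(JF_0F-J\,\mathcal DF+(n+1)F\,\mathcal DJ\big)J^{-n-2}\big].
$$

Iterating from $n=0$ bounds $|k|^l\,|[F]|$ for each $l$. Derivatives in $k$ only multiply $F$ by powers of $z$ and $\bar z$. This proves (14).

### D. The universal Gaussian

From now on polynomials may also contain $u$ and $v$. We write $O_n$ for any term $\varepsilon^n[F]$ with $F$ a polynomial. By (14), such a term is $\mathcal O(\varepsilon^n)$.

Modulo $\varepsilon$, Eq. (12) says that $L_{pq}=(1+\delta_{pq})\,\partial/\partial\bar X_{pq}$, where $\bar X_{pq}=\bar X_{qp}$ counts as one variable. Applying (11) to $F\psi$ therefore gives the Wick rule

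$$
[X_{pq}F]=(1+\delta_{pq})\Big[\frac{\partial F}{\partial\bar X_{pq}}\Big]+\delta_{\{p,q\},\{a,b\}}\,u\,[F]+O_1 . \tag{17}
$$

Complex conjugation followed by $k\to-k$ turns any such identity into one with $X\leftrightarrow\bar X$ and $u\leftrightarrow v$. In particular, up to $O_1$,

$$
[z]=u\phi,\quad[\bar z]=v\phi,\quad[z^2]=u^2\phi,\quad[\bar z^2]=v^2\phi,\quad[z\bar z]=(1+uv)\phi . \tag{18}
$$

The first relation is a differential equation for $\phi$. If $f$ is real, $f(0)=0$ and $(\partial_v-u)f=f_1$, then integration along a ray gives

$$
f(k)=2\int_0^1e^{-(1-t^2)|k|^2}\operatorname{Re}\big(v\,f_1(tk)\big)\,dt . \tag{19}
$$

If $f_1=\mathcal O(\varepsilon^n)$, then $f=\mathcal O(\varepsilon^n)$. Indeed, the exponential supplies the decay for $t\le\frac12$ and $f_1$ supplies it for $t\ge\frac12$, also after differentiation in $k$. Taking $f=\phi-e^{uv}$, we obtain

$$
\phi(k)=e^{-|k|^2}+\mathcal O(\varepsilon).
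$$

Fourier inversion shows that the density of $z$, and hence that of $\zeta$, tends to the universal Gaussian $e^{-\sigma}/\pi$.

## III. Higher order corrections

In Sec. III.A we carry the Ward identity two orders further in $\varepsilon$. In Sec. III.B we pass to the distributions and moments.

### A. Subleading-order corrections to the characteristic function

Equation (11) with $(p,q)=(a,b)$ and $F=\psi$ reads, exactly,

$$
[z]=u\,[\bar Y_{aa}Q_{bb}+\bar Y_{ba}Q_{ba}]-\varepsilon\,[wz+V_{ab}]-\varepsilon v\,[V_{ba}z+V_{bb}X_{aa}]. \tag{20}
$$

We evaluate the right-hand side up to $O_3$.

In a channel average, the terms $j=a,b$ carry a factor $\varepsilon^2$. They may be removed or restored at a cost $O_2$, so below we take $j\ne a,b$. Applying (17) to a factor with index $j$ shows that

$$
[wF]=O_1,\quad[V_{cd}F]=O_1\qquad\text{if $F$ contains no entry of $\bar X$ other than $\bar z$.} \tag{21}
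$$

Suppose that $F$ contains no entry of $\bar X$ at all. When (11) is applied to $F\psi$, all terms containing $w$ or $V$ are then $O_2$ by (21). What remains is

$$
[X_{pq}F]=u\,[F\,L_{pq}\bar z]+O_2 . \tag{22}
$$

We need three cases. Modulo $\varepsilon^2$, Eq. (12) gives

$$
L_{jj}\bar z=0,\qquad L_{ja}\bar z=\varepsilon\rho_j\bar X_{jb},\qquad L_{aa}\bar z=\varepsilon(\rho_bz+2\rho_a\bar z).
$$

The first case gives $[wz]=O_2$.

The second case, followed by (17), gives $[X_{ja}X_{jb}F]=\varepsilon\rho_ju[F]+O_2$ for $F=1$ and $F=z$. Since $\langle\rho_j^2\rangle=1-\theta$, we find from (18)

$$
[V_{ab}]=\varepsilon(T_b+1-\theta)\,u\phi+O_2,\qquad[V_{ba}z]=\varepsilon(T_a+1-\theta)\,u^2\phi+O_2 . \tag{23}
$$

The third case with $F=V_{bb}$ gives $[V_{bb}X_{aa}]=O_2$, by (21). With $F=1$ it gives

$$
[X_{aa}]=\varepsilon u(\rho_bu+2\rho_av)\phi+O_2 . \tag{24}
$$

The exchanges $a\leftrightarrow b$ and $u\leftrightarrow v$ yield $[X_{bb}]$, $[\bar X_{aa}]$ and $[\bar X_{bb}]$.

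The expression in the first bracket of (20) equals

$$
1+\varepsilon\big(\rho_a\bar X_{aa}+\rho_bX_{bb}+\rho_b\bar X_{bb}\big)+\varepsilon^2\big(\rho_a^2z\bar z+\rho_a\rho_b\bar z^2\big)+\varepsilon^2\rho_a\rho_b\bar X_{aa}(X_{bb}+\bar X_{bb}).
$$

The last term contributes $O_3$ by the conjugate of (17). Using (24) and (18) for the others, we get

$$
[\bar Y_{aa}Q_{bb}+\bar Y_{ba}Q_{ba}]=\phi+\varepsilon^2\big(\rho_a^2+(3\rho_a^2+4\rho_b^2)uv+\rho_a\rho_b(u^2+3v^2)\big)\phi+O_3 .
$$

We insert this and (23) into (20). The coefficients of $\varepsilon^2u\phi$ and $\varepsilon^2u^2v\phi$ are

$$
\rho_a^2-(T_b+1-\theta)=A,\qquad3\rho_a^2+4\rho_b^2-(T_a+1-\theta)=2B .
$$

Hence

$$
\partial_v\phi=(u+\varepsilon^2\partial_vh)\phi+O_3,\qquad h=A\,uv+B\,u^2v^2+\rho_a\rho_b\,uv(u^2+v^2). \tag{25}
$$

Parity improves the remainder by one order. Call $\varepsilon,u,v$ and the entries of $X,\bar X$ odd, and all other ingredients of polynomials even. Then $Y,Q,V$ are even, $w$ is odd, and $L_{pq}$ reverses parity. In each identity above, all terms therefore have the same parity, including the remainder.

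The remainder in (25) is thus $\varepsilon^3[F]$ with $F$ even. Eliminating the entries of $X,\bar X$ one at a time by (17) and its conjugate gives $[F]=q\phi+O_1$, where $q(u,v)$ is a nonrandom even polynomial. As functions of $k$, the term $q\phi$ is even, while $\partial_v\phi$ and $(u+\varepsilon^2\partial_vh)\phi$ are odd. The odd part of (25) is consequently

$$
(\partial_v-u)\phi=\varepsilon^2(\partial_vh)\,\phi+\mathcal O(\varepsilon^4).
$$

Equation (19) now gives $\phi=e^{uv}+\mathcal O(\varepsilon^2)$. The real function $f=\phi-e^{uv}(1+\varepsilon^2h)$ then satisfies $(\partial_v-u)f=\mathcal O(\varepsilon^4)$. A second use of (19) yields

$$
\phi(k)=e^{-|k|^2}\left(1+\frac{-A|k|^2+B|k|^4+\rho_a\rho_b|k|^2(k^2+\bar k^2)}\tau\right)+\mathcal O(\tau^{-2}). \tag{26}
$$

To return to the original variables, write $S_{ab}=x_1+ix_2$ and $R(k_1,k_2)=\mathbb E\,e^{-i(k_1x_1+k_2x_2)}$. By (8), $R=\phi(ke^{-i\varphi})$ with $k=\frac12\sqrt{T_aT_b/\tau}\,(k_1+ik_2)$. Thus

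$$
R=e^{-|k|^2}\left(1+\frac{|k|^2}\tau\Big(T_a+T_b-\theta+\big(1-T_a-T_b+\tfrac\theta2\big)|k|^2+|r_a\bar k+\bar r_bk|^2\Big)\right)+\mathcal O(\tau^{-2}). \tag{27}
$$

The univariate characteristic functions $R_1,R_2$ are its restrictions to the two axes.

### B. Subleading-order corrections to the distributions and moments

Under Fourier inversion, $k$ and $\bar k$ become $-i\partial_{\bar z}$ and $-i\partial_z$. Acting on $e^{-\sigma}$ with $\sigma=z\bar z$, the monomials in (26) produce the factors

$$
-|k|^2\to\sigma-1,\qquad|k|^4\to\sigma^2-4\sigma+2,\qquad|k|^2k^2\to(\sigma-3)z^2 .
$$

The remainder stays $\mathcal O(\tau^{-2})$. The rotation (8) now gives (6), which proves the theorem. ∎

Restricting (27) to an axis before inverting gives the distributions of $\xi_s=\sqrt\Xi\,x_s$ for $s=1,2$. With

$$
y=\sqrt{\pi(g_a^++1)(g_b^++1)}\;\xi_s,\qquad B_{1,2}=B\pm2\operatorname{Re}(r_ar_b),
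$$

they are

$$
P_s(\xi_s)=\sqrt{\frac{(g_a^++1)(g_b^++1)}2}\left\{e^{-y^2/2}\left(1+\frac{2A(y^2-1)+B_s(y^4-6y^2+3)}{8\pi\Xi}\right)+\mathcal O(\Xi^{-2})\right\}. \tag{28}
$$

The remainder obeys the bounds of Sec. II.C in the variable $y$, so it can be integrated against any fixed power of $y$. The odd moments vanish by symmetry. For each fixed $n$, the even ones are

$$
\mathbb E\,x_s^{2n}=\frac{(2n)!}{n!}\left(\frac{T_aT_b}{8\pi\Xi}\right)^n\left(1+\frac{nA+n(n-1)B_s}{2\pi\Xi}+O(\Xi^{-2})\right). \tag{29}
$$

At this order, the real and imaginary parts differ exactly when $\operatorname{Re}(r_ar_b)\ne0$.

## IV. Cross-section distribution

The variable $\sigma$ is the cross section $|S_{ab}|^2$ in units of its leading-order mean $T_aT_b/\tau$. Integrating (6) over the phase of $\zeta$ removes the anisotropic term and leaves

$$
p(\sigma)=e^{-\sigma}\left(1+\frac{A(\sigma-1)+B(\sigma^2-4\sigma+2)}{2\pi\Xi}\right)+O\big(\Xi^{-2}(1+\sigma)^{-l}\big). \tag{30}
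$$

This holds for each $l$, uniformly in $\sigma\ge0$, once $\Xi$ is large enough. At the origin $\theta$ cancels:

$$
p(0)=1+\frac{3(2-T_a-T_b)}{2\pi\Xi}+O(\Xi^{-2}).
$$

## V. Comparison with earlier results

Set $\theta=0$ in (27)–(30), and use (3) together with

$$
(g_a^++1)(g_b^++1)(1-T_a-T_b)=g_a^+g_b^+-g_a^+-g_b^+-3 .
$$

This gives the characteristic functions, moments and distributions of [5]. The term $|r_a\bar k+\bar r_bk|^2$ is the correction labelled $(sl,2)$ there, and the other terms form $(sl,1)$.

Two details differ. With the conventions (1) and (3), the $k_1k_2$ term has the opposite sign to that in Eq. (80) of [5]. This sign is reversed by $E\to-E$, and it affects neither $R_1,R_2$ nor (28)–(30). Also, the $\xi_s^4$ coefficient of $P_s^{(sl,2)}$ is printed in [5] with an extra denominator $(g_a^++1)(g_b^++1)$. The Fourier transform of their own $R_s$ does not produce that factor.

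Apart from these details, the subleading terms of [5] are correct with error $O(\Xi^{-2})$ when $\sum_cT_c^2$ is bounded, and with error $o(\Xi^{-1})$ when $\theta\to0$. They cannot hold for all couplings. If all $T_c=1$, Eq. (11) with $(p,q)=(a,b)$ and $F=\bar z$ gives the familiar exact value

$$
\mathbb E|S_{ab}|^2=\frac1{M+1}=\frac1M-\frac1{M^2}+O(M^{-3}).
$$

Equation (29) with $\theta=1$ agrees with it, whereas Eqs. (65) and (66) of [5] give $1/M-2/M^2$. Equation (30) also reproduces the first two orders of the exact COE value $\mathbb E|S_{ab}|^4=2/(M(M+3))$.

The difference originates in Appendix B of [5], where a factor $1+O(p'^2\sum_cT_c^2)$ is dropped from the channel factor. The integration variable $p'$ is of order $1/\Xi$. The neglected term is therefore of order $\theta/\Xi$.

## VI. Conclusion

For the GOE scattering model at $N\to\infty$ and $|E|<2\nu$, the Ericson expansion of an off-diagonal element follows from the Ward identity (11). Its real part bounds the moments, its leading order is the Wick rule, and the three cases of (22) determine the correction. All constants are independent of the number of channels and of their couplings. The result therefore covers ideal channels, arbitrarily many weak channels and every mixture, provided the total transmission is large.

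## Appendix — From the GOE to the Poisson kernel

Brouwer [9] proved (4) for a Lorentzian ensemble and transferred it to the GOE through their common local statistics. That transfer is discussed in [14], where it is proved for $\beta=2$. We give a direct proof for the GOE.

By scaling and orthogonal invariance, take $\nu=1$ and couple channel $c$ to the $c$-th basis vector. Let $g$ and $H_0$ be the upper left $M\times M$ blocks of $G=(E-H)^{-1}$ and $H$. With $m=(E-i\Delta)/2$, define the symmetric unitary matrix

$$
U_N=(g-m)(g-\bar m)^{-1}.
$$

Put $\gamma=\operatorname{diag}(\gamma_c)$ and $\alpha=\gamma^{-1}+im$. Equation (1) is equivalent to $S+1=2\gamma^{-1/2}(\gamma^{-1}+ig)^{-1}\gamma^{-1/2}$, and

$$
(\gamma^{-1}+ig)^{-1}=\alpha^{-1}-\Delta\,\alpha^{-1}\big(U_N^{-1}-1+\Delta\alpha^{-1}\big)^{-1}\alpha^{-1}.
$$

With $\Lambda=|\alpha|/\alpha$, we have $r+1=2/(\gamma\alpha)$, $T=2\Delta/(\gamma|\alpha|^2)$ and $1-\Delta/\alpha=\Lambda\bar r\Lambda$. Hence (4) holds exactly with $U=-\Lambda U_N\Lambda$. It remains to show that $U_N$ converges in law to the COE.

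For a vector field $\Phi(H)$, Gaussian integration by parts reads

$$
\mathbb E\,\partial_\Phi F=-\mathbb E\big(F\,\mathrm d(\Phi)\big),\qquad\mathrm d(\Phi)=\operatorname{div}\Phi-\tfrac N2\operatorname{tr}H\Phi . \tag{A1}
$$

Let $C$ be a real symmetric $M\times M$ matrix, extended by zeros. Let $f$ be smooth, compactly supported and equal to one near $E$. With square brackets now denoting commutators, we choose

$$
\Phi=2C-[[C,H],H]-\frac{2\operatorname{tr}C}N\big(1-f(H)\big).
$$

**Action on $U_N$.** We have $\partial_\Phi G=G\Phi G$ and $G[[C,H],H]G=[[C,H],G]$. Using $HG=EG-1$, $m+\bar m=E$ and $m\bar m=1$, we find

$$
\partial_\Phi g=(g-m)C(g-\bar m)+(g-\bar m)C(g-m)+H_0Cg+gCH_0+O(1/N).
$$

The last term is uniform in $H$ because $(1-f(x))/(E-x)^2$ is bounded. Moreover, $\partial_\Phi U_N=-i\Delta(g-\bar m)^{-1}(\partial_\Phi g)(g-\bar m)^{-1}$, and both $(g-\bar m)^{-1}$ and $g(g-\bar m)^{-1}$ are bounded. Therefore

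$$
\partial_\Phi U_N=-i\Delta\,(CU_N+U_NC)+O\big(\|H_0\|+1/N\big),\qquad\mathbb E\|H_0\|\to0 . \tag{A2}
$$

We may use (A1) for any polynomial $F$ in the entries of $U_N,\bar U_N$. To see this, replace $E$ by $E+i\delta$ in $G$. This makes $U_N$ smooth, preserves the bounds and adds $O(\delta)$ to (A2). Then let $\delta\downarrow0$.

**Divergence.** On symmetric matrices, the map $K\mapsto K_1KK_2+K_2^TKK_1^T$ has trace $\operatorname{tr}K_1\operatorname{tr}K_2+\operatorname{tr}K_1K_2^T$. It follows that

$$
\mathrm d(2C)=-N\operatorname{tr}CH,\qquad\mathrm d([[C,H],H])=\operatorname{tr}C\operatorname{tr}H-N\operatorname{tr}CH,\qquad\mathrm d(2/N)=-\operatorname{tr}H .
$$

These terms cancel in $\Phi$, leaving $\mathrm d(\Phi)=2\operatorname{tr}C\;\mathrm d(f(H)/N)$.

We use the standard Gaussian inequality [13, Sec. 1.3]

$$
\mathbb E\,\mathrm d(\Psi)^2\le\tfrac N2\,\mathbb E\operatorname{tr}\Psi^2+\mathbb E\|\nabla\Psi\|_{\rm HS}^2 .
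$$

The derivative of $H\mapsto f(H)$ is self-adjoint. Its eigenvalues are the divided differences of $f$ at the pairs of eigenvalues of $H$. Wigner's semicircle law, whose density is below one, thus gives

$$
\limsup_{N\to\infty}\mathbb E\,\mathrm d\big(f(H)/N\big)^2\le\int f^2\,dx+\iint\left(\frac{f(x)-f(y)}{x-y}\right)^2dx\,dy\le c\int(1+|t|)\,|\hat f(t)|^2\,dt .
$$

A logarithmic cutoff, familiar from arguments of Mermin–Wagner type, makes this arbitrarily small. Fix a smooth bump function $\chi$ equal to one near zero, and take

$$
f(x)=\frac1n\sum_{l=1}^n\chi\big(2^l(x-E)\big).
$$

In the last quadratic form, the bumps with indices $l,l'$ have inner product $O(2^{-|l-l'|})$. The form is therefore $O(1/n)$.

**The limit.** Let $N\to\infty$ and then $n\to\infty$ in (A1) and (A2). Under any subsequential limit law of $U_N$, the derivative of every polynomial along $U\mapsto e^{itC}Ue^{itC}$ has mean zero. These flows preserve polynomials, so the law is invariant under them. The matrices $e^{iC}$ generate $U(M)$, which acts transitively on the compact space of symmetric unitary matrices. Every limit law is therefore the COE, and (4) follows. ∎
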